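# The Parallel Complexity of Multiaccuracy with an ERM Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is multiaccurate if its residual is nearly uncorrelated with every hypothesis in a given class. The standard Boosting algorithm reaches error $\varepsilon$ through $O(\varepsilon^{-2})$ consecutive calls to an empirical risk minimization (ERM) oracle. We determine how far these calls can be parallelized. For classes of VC-dimension $d$ and $t$ calls per round, with $\mathrm{poly}(d/\varepsilon)\le t\le e^{cd}$, the optimal number of rounds is
$$\min\left\{\varepsilon^{-2},\ \left(\frac{d}{\varepsilon^2\ln t}\right)^{1/3}\right\}$$
up to a factor $O(\ln(1/\varepsilon))$. Our algorithm also achieves calibration, using a randomized predictor. Our lower bound holds even if the oracle can optimize arbitrary objectives over the class. The same tradeoff governs weak-to-strong learning when the base learner is exact, which separates exact base learners from weak ones.

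## 1 Introduction

A predictor can be right on average and still be biased on a subpopulation. Multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019) excludes such bias for all subpopulations described by a class $\mathcal H$. The same condition appears in the regularity lemma of Trevisan et al. (2009). Together with calibration, it gives a single predictor that serves many loss functions (Gopalan et al., 2023).

Multiaccurate predictors are built by Boosting. One trains a hypothesis on the current residual, corrects the predictor, and repeats. Each of the up to $\varepsilon^{-2}$ training runs waits for the previous one, however many machines are available.

The parallelization of Boosting is well understood when the base learner is *weak*, so that it may return any hypothesis with a small advantage. The known lower bounds rely on this freedom, since their base learner withholds much better hypotheses. They leave open what is possible when the base learner returns the best hypothesis in its class. We answer this question, after fixing the model.

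**Multiaccuracy.** Let $\mathcal D$ be a distribution on $\mathcal X\times[-1,1]$, and let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC-dimension at most $d$. For a possibly randomized predictor $F\colon\mathcal X\to[-1,1]$, define
$$\mathrm{MA}(F)=\sup_{h\in\mathcal H}\big|\mathbb E[(y-F(x))h(x)]\big|,\qquad \mathrm{Cal}(F)=\mathbb E\big|\mathbb E[y-F(x)\mid F(x)]\big|.$$
The expectations include the randomness of $F$. Replacing $F$ by its pointwise mean gives a deterministic predictor with the same value of $\mathrm{MA}$.

**Parallel Algorithms with an ERM Oracle.** An algorithm receives $m$ independent samples from $\mathcal D$. It knows $d$, but can access $\mathcal H$ only through an oracle. Given points $x_i$ and real numbers $g_i$, an *ERM oracle* returns some $h\in\mathcal H$ maximizing $\sum_i g_ih(x_i)$. This is weighted classification with labels $\mathrm{sign}(g_i)$ and weights $|g_i|$.

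As in Karbasi and Larsen (2024), an algorithm has *parallel complexity* $(p,t)$ if it makes $p$ rounds of at most $t$ calls, each depending only on the sample, its own coins, and the answers from earlier rounds. Other computation is free, and the output may be any function.

For the lower bound we allow a stronger *ranking oracle*. It receives an arbitrary total order on $\{-1,1\}^{\mathcal X}$ and returns the highest member of $\mathcal H$. It can therefore minimize any loss, with any regularizer and any rule for ties.

For weak learners with advantage $\gamma$, the work of Karbasi and Larsen (2024), Lyu et al. (2024) and da Cunha et al. (2024) gives essentially the tradeoff $p\ln t=\widetilde\Theta(d/\gamma^2)$. A polynomial saving in rounds then costs exponentially many calls. However, the hard class of Lyu et al., also used by da Cunha et al., contains the target concept. A single ERM call would fit their sample perfectly.

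**Our Contributions.** With an ERM oracle, polynomially many calls per round suffice for a polynomial saving.

**Theorem 1.1.** *There is a universal constant $C$ such that for all $d\ge1$, $0<\varepsilon<1/2$ and $t\ge(d/\varepsilon)^C$, some algorithm with an ERM oracle has parallel complexity $(p,t)$ for*
$$p=O\left(\left(1+\Big(\frac{d}{\varepsilon^2\ln t}\Big)^{1/3}\right)\ln\frac1\varepsilon\right)$$
*and satisfies the following. For every $\mathcal D$ and $\mathcal H$, it uses at most $(d/\varepsilon)^C$ samples, and with probability at least $2/3$ it outputs a randomized predictor $F$ with $\mathrm{MA}(F)\le\varepsilon$ and $\mathrm{Cal}(F)\le\varepsilon$.*

Our main result is that the better of this algorithm and the sequential one is nearly optimal.

**Theorem 1.2.** *There is a universal constant $C$ such that the following holds for $0<\varepsilon<1/C$, $m,t\ge1$ and $d\ge C\ln(mt/\varepsilon)$. Suppose an algorithm with a ranking o racle uses $m$ samples, has parallel complexity $(p,t)$, and achieves $\mathrm{MA}(F)\le\varepsilon$ with probability at least $2/3$ on every instance of VC-dimension at most $d$. Then*
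$$p\ge\frac1C\min\left\{\varepsilon^{-2},\ \Big(\frac{d}{\varepsilon^2\ln(t/\varepsilon)}\Big)^{1/3}\right\}.$$

Thus, below the sequential bound and for $\mathrm{poly}(d/\varepsilon)\le t\le e^{cd}$, the tradeoff is
$$p^3\ln t=\widetilde\Theta(d/\varepsilon^2).$$
Parallel calls stop helping once $d$ reaches about $\varepsilon^{-4}\ln t$. Theorem 1.2 also applies to $\ell_1$-multicalibration, which implies multiaccuracy.

The restriction on $t$ is necessary. At $t=e^{cd}$ the lower bound is still $\Omega(\varepsilon^{-2/3})$, but the complexity collapses shortly afterwards.

**Theorem 1.3.** *The guarantee of Theorem 1.1 can be achieved with $p=O(\ln(1/\varepsilon))$ and $t=\exp(O(d\ln^2(1/\varepsilon)))$.*

Finally, the results extend to classical Boosting.

**Corollary 1.4.** *Suppose the labels are $\pm1$ and some $g\in\mathrm{conv}(\mathcal H)$ satisfies $yg(x)\ge\gamma$ almost surely. Then the upper and lower bounds above, with $\varepsilon=\Theta(\gamma)$, also hold for the task of finding a classifier with error at most $1/10$.*

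**Other Related Work.** Long and Servedio (2013) proved the first lower bound on parallel Boosting, for a restricted family of queries. Okoroafor (2026) studies the sample complexity of multicalibration with an ERM oracle.

The closest results for exact oracles come from parallel convex optimization (Nemirovski, 1994). In dimension $n$, Bubeck et al. (2019) give an algorithm with $\widetilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, and a lower bound of $\widetilde\Omega(\varepsilon^{-2})$ for $n\gtrsim\varepsilon^{-4}$. The dimension of our optimization problem is the sample size, which is polynomially larger than $d$. Their lower bound does not address VC classes, or algorithms that see labels and may output any predictor.

## 2 Upper Bound

We identify a function with its vector of values on the sample, and write $y$ for the vector of labels. We use $\langle u,v\rangle=\frac1m\sum_iu_iv_i$ and the corresponding norm. The cube $Q=[-1,1]^m$ then has diameter $2$. The empirical multiaccuracy error of $f$ is $\sigma(y-f)$, where
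$$\sigma(g)=\max_{h\in\pm\mathcal H}\langle g,h\rangle .$$
Two parallel ERM calls give a maximizer, which we denote by $h[g]$.

Partition $[-1,1]$ into $\lceil2/\varepsilon\rceil$ intervals $I$ of length at most $\varepsilon$, and put
$$\mathrm{cal}(v)=\sum_I\big|\langle y-v,\mathbf 1\{v\in I\}\rangle\big|=\langle y-v,w_v\rangle .$$
Here $w_v\in\{-1,1\}^m$ assigns the appropriate sign to each interval.

We smooth $\sigma$ with a standard Gaussian vector $G$ of our inner product space. Dudley's inequality for VC classes gives $\mathbb E\,\sigma(G)\le C_0\sqrt d$ for a universal $C_0\ge1$ (Vershynin, 2018, Chapter 8). Set
$$\rho=\frac{\varepsilon}{C_0\sqrt d},\qquad \Phi(f)=\mathbb E\,\sigma(y-f+\rho G),\qquad e(f)=\Phi(f)-\Phi(y).$$
As in Abernethy et al. (2014), the price of smoothing is a Gaussian width, so it does not grow with $m$. By Claim A.1, it suffices to achieve $e(f)\le\varepsilon$.

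The remaining parameters are
$$r=\min\Big\{1,\rho\sqrt{\tfrac12\ln t}\Big\},\quad \alpha=r^{2/3},\quad R=r^{1/3},\quad K=\Big\lceil\frac{600}\alpha\Big\rceil,\quad \zeta=\frac{\varepsilon}{5K},\quad \eta=\frac{\zeta\varepsilon}2 .$$
Since $r\ge\rho$, the numbers $K$, $1/\zeta$ and $1/\eta$ are at most $\mathrm{poly}(d/\varepsilon)$, however large $t$ is. Also $\zeta\le\min\{R/8,\varepsilon/2\}$.

> **Algorithm 1.** Set $f$ and $v$ to the constant vector equal to the mean label, and set $E=2$. While $E>\varepsilon$, run the following stage.
>
> - Repeat $(f,v)\leftarrow\mathrm{Step}(f,v,E)$ a total of $K$ times.
> - Replace $f$ by the average of the inputs $f$ to the *full* steps of this stage, and halve $E$.
>
> **Step$(f,v,E)$.** Make one round of calls centered at $(1-\alpha)f+\alpha v$, as in Lemma 2.2. Set $P=Q$, and define
> $$\Psi_\lambda(u)=\Phi((1-\alpha)f+\alpha u)+\tfrac\lambda2\|u-v\|^2 .$$
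>
> 1. Let $v_P$ be the projection of $v$ onto $P$. If $\|v_P-v\|\ge R/8$, return $(f,v_P)$.
> 2. For $\lambda=E,2E,4E,\dots$, compute $\tilde v\in P\cap B(v,R)$ within distance $\zeta$ of the minimizer of $\Psi_\lambda$ on that set. Stop at the first $\lambda$ with $\|\tilde v-v\|\le R/2$.
> 3. If $\mathrm{cal}(\tilde v)>\varepsilon$, intersect $P$ with $\{u:\langle y-u,w_{\tilde v}\rangle\le0\}$ and go to line 1.
> 4. Put $\theta=E/\lambda$ and return $((1-\theta\alpha)f+\theta\alpha\tilde v,\ \tilde v)$. The step is *full* if it returns here with $\theta=1$.

To discuss generalization, we describe functions by programs. A *program of size $s$* on input $(x,y)$ computes $s$ successive values. Each is a real constant, the label $y$, a value $h(x)$ with $h\in\mathcal H$, a sum or product of two earlier values, or the indicator that an earlier value is nonnegative. We first prove the following statement about the sample.

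**Theorem 2.1.** *For every sample, with probability at least $5/6$, Algorithm 1 ends with a convex combination $f=\sum_j\pi_jv_j$ of vectors in $Q$ such that $\sigma(y-f)\le2\varepsilon$ and $\mathrm{cal}(v_j)\le\varepsilon$ for all $j$. The $v_j$ extend to functions $\mathcal X\to[-1,1]$, all computed by one program of size $\mathrm{poly}(d/\varepsilon)$ that does not read the label.*

The proof has two parts. First, hypotheses trained at one point provide gradients throughout a ball around it. The Gaussian reweighting we use is due to Bubeck et al. (2019) and Carmon et al. (2023). As in the analysis of bagging by da Cunha et al. (2024), the number of calls is exponential in the KL divergence between the distribution that was sampled and the one that is needed. This is the source of the factor $\ln t$.

**Lemma 2.2.** *Let $J,n\ge1$ and $t\ge(4Jn)^2$. After one round of at most $t$ calls centered at $f_0$, one can answer $J$ adaptive requests for $\nabla\Phi(f)$ with $\|f-f_0\|\le r$. Each answer is a linear combination of $n$ hypotheses and has conditional mean squared error at most $3/n$.*

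Second, about $r^{-2/3}$ balls suffice to halve the error. This is ball acceleration (Carmon et al., 2020). We use contracted proximal steps (Doikov and Nesterov, 2020) with damping (Carmon et al., 2022), and we impose calibration on every $\tilde v$ that enters the average. Each calibration constraint is satisfied by $y$, so these constraints do not disturb the potential
$$\Pi(f,v)=e(f)+\tfrac E2\|v-y\|^2 .$$

**Lemma 2.3.** *Let $\varepsilon<E\le2$, and suppose all gradient estimates have error at most $\eta$. Then Step terminates after $\mathrm{poly}(d/\varepsilon)$ gradient requests and projections. All requests lie within distance $r$ of its center. A full step decreases $\Pi$ by at least $\alpha e(f)-5\zeta$, and any other step decreases it by at least $\alpha E/128-5\zeta$.*

The proofs are in Appendix B.

## 3 Overview of the Lower Bound

We share an information-theoretic framework with Karbasi and Larsen (2024) and Lyu et al. (2024). The concept $c$ is random on a domain much larger than the sample. At an unseen point, the hypotheses found by the algorithm amount to coin tosses with a bias of order $a$ toward the label. Far fewer than $a^{-2}$ tosses say little about that label. Following da Cunha et al. (2024), we take the bias larger than the accuracy parameter. Our task is to make an exact oracle release these tosses slowly. We use three kinds of hypotheses.

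*Links* force the algorithm to continue. Take vectors $z_1,\dots,z_B$, each with bias $a$ toward $c$, and put $z_0=0$ and $z_{B+1}=ac$. The links of block $b$ average to $(z_b-z_{b-1})/2$. These averages telescope to $ac/2$, so multiaccuracy with $\varepsilon\ll a/B$ requires predicting $c$.

A *wall* of uniformly random hypotheses hides the distant blocks. Until $z_b$ is known, each hypothesis from a later block is uniformly distributed, even given all the labels. A sufficiently large wall outranks all of them. It plays the role of the wall function of Bubeck et al. (2019) and of the random hypotheses of Karbasi and Larsen (2024).

*Clouds* delay each block by $k$ rounds. A cloud is a large set of noisy copies of a hidden center, and each copy has the same distribution as a link of the block. However many copies the algorithm sees, it obtains only one coin toss per point from the cloud.

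The main lemma says that, under any fixed ranking, a cloud of size $\exp(Cj^2\ell)$ outranks one of size $\exp(C(j-1)^2\ell)$ except with probability $O(e^{-\ell})$. With $\ell\approx\ln t$, VC-dimension $d$ leaves room for $k\approx\sqrt{d/\ln t}$ cloud sizes, and the algorithm uncovers them one per round.

This gives $Bk$ rounds. The requirements $a\approx B\varepsilon$ and $Bka^2\ll1$ permit $Bk\approx(k/\varepsilon)^{2/3}$, which is the claimed bound. Appendix C contains the proof.

## 4 Conclusion

We have determined, up to one logarithmic factor, how many rounds of ERM calls are needed for multiaccuracy, for calibrated multiaccuracy with randomized predictors, and for Boosting to constant error.

Our results do not locate the transition between $\ln t=cd$ and $\ln t=O(d\ln^2(1/\varepsilon))$. They also leave open whether the same number of rounds suffices for deterministic calibrated predictors or for full multicalibration.

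## A Auxiliary Results

**Claim A.1.** *The function $\Phi$ is convex and $1$-Lipschitz. We have $e(f)\ge0$ and $\sigma(y-f)\le e(f)+\varepsilon$. Moreover, $\nabla\Phi(f)=-\mathbb E\,h[y-f+\rho G]$, and $\nabla\Phi$ is $\beta$-Lipschitz for $\beta=1/\rho$.*

*Proof.* The function $\sigma$ is even, convex and $1$-Lipschitz, and so is its smoothing. The smoothing is therefore minimized at zero, which gives $e\ge0$. Jensen's inequality gives $\sigma(y-f)\le\Phi(f)$, and $\Phi(y)=\rho\,\mathbb E\sigma(G)\le\varepsilon$.

At almost every $g$, the maximizing vector $h[g]$ is unique and equals $\nabla\sigma(g)$. This gives the gradient formula. Since $\|h[g]\|=1$, the gradients at $f$ and $f'$ differ by at most twice the total variation distance between the two Gaussians. By Pinsker's inequality, this is at most $\|f-f'\|/\rho$. ∎

**Claim A.2.** *For $m\ge(sd/\varepsilon)^{C}$, with probability at least $5/6$, every program of size $s$ with output in $[-2,2]$ has empirical mean within $\varepsilon^2$ of its expectation.*

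*Proof.* There are $s^{O(s)}$ ways to choose the instruction types and their wiring. On $n$ inputs, the Sauer–Shelah lemma leaves at most $(n+1)^{ds}$ choices for the values of the hypotheses.

Fix these choices. Comparing the output with a threshold takes $O(s)$ arithmetic operations and comparisons involving at most $s$ real parameters. Such a family has VC-dimension $O(s^2)$ (Goldberg and Jerrum, 1995), so it gives $(n+1)^{O(s^2)}$ patterns. Programs of size $s$ thus have pseudo-dimension $\mathrm{poly}(s,d)$, and uniform convergence applies. ∎

We also record the standard sequential algorithm.

**Claim A.3.** *With $O(\varepsilon^{-2})$ consecutive ERM calls, one can find a $[-1,1]$-valued $f$, computed by a label-free program of size $\mathrm{poly}(1/\varepsilon)$, with $\sigma(y-f)\le\varepsilon$ and $\mathrm{cal}(f)\le\varepsilon$.*

*Proof.* Start at $f=0$. While some $w\in\{h[y-f],w_f\}$ has $\langle y-f,w\rangle>\varepsilon$, replace $f$ by $\mathrm{clip}(f+\varepsilon w)$, where $\mathrm{clip}$ is the projection onto $Q$. Each update decreases $\|y-f\|^2$ by at least $\varepsilon^2$, and initially $\|y-f\|^2\le1$. ∎

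## B Detailed Proofs

### B.1 Proof of Lemma 2.2

Draw $J$ independent batches of $N=\lceil n\sqrt t\rceil$ Gaussian vectors $G_i$, and obtain $h_i=h[y-f_0+\rho G_i]$ for each. This takes $2JN\le t$ calls. Each request uses a new batch, which is independent of the requested point.

For a request $f$, put $\xi=(f_0-f)/\rho$ and $\omega_i=\exp(\langle\xi,G_i\rangle-\|\xi\|^2/2)$. This is the density of $G+\xi$ relative to $G$. Hence
$$\mathbb E[\omega_ih_i]=-\nabla\Phi(f),\qquad \mathbb E\,\omega_i=1,\qquad \mathbb E\,\omega_i^2=e^{\|\xi\|^2}\le\sqrt t .$$
So $\hat g=-\frac1N\sum_i\omega_ih_i$ is unbiased, with mean squared error at most $1/n$.

Let $\bar\omega=\frac1N\sum_i\omega_i$, and note that $\mathbb E\,\bar\omega^2\le2$. Draw $n$ independent indices with probabilities proportional to the $\omega_i$. Return $-\bar\omega$ times the average of the corresponding hypotheses. Given the batch, this has mean $\hat g$ and variance at most $\bar\omega^2/n$. The total mean squared error is at most $3/n$. ∎

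### B.2 Proof of Lemma 2.3

Throughout the step, $P$ is a polytope in $Q$ containing $y$. Let $v_\lambda$ minimize $\Psi_\lambda$ on all of $P$.

**Implementing line 2.** The set $P\cap B(v,R)$ contains $v_P$. Run projected gradient descent on this set with step size $1/(\beta+\lambda)$. All requests lie within distance $\alpha R=r$ of the center.

The function $\Psi_\lambda$ is $\lambda$-strongly convex and $(\beta+\lambda)$-smooth. Thus one iteration takes a distance $\delta$ from the minimizer to a distance of at most $(\beta\delta+\eta)/(\beta+\lambda)$. Since $\eta/\lambda\le\zeta/2$, we reach distance $\zeta$ in $O((1+\beta/\varepsilon)\ln(1/\zeta))$ iterations.

From $\Psi_\lambda(v_\lambda)\le\Psi_\lambda(v_P)$ and $\alpha=R^2$ we obtain
$$\|v_\lambda-v\|^2\le R^2/64+4R^2/\lambda .$$
For $\lambda\ge128$ this is at most $(R/4)^2$, so line 2 stops with $\lambda<256$. When it stops, the minimizer on $P\cap B(v,R)$ lies strictly inside the ball. It therefore equals $v_\lambda$, and $\|\tilde v-v_\lambda\|\le\zeta$.

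**Counting constraints.** Suppose line 3 adds a constraint for the value $\lambda$. Then $\langle y-v_\lambda,w_{\tilde v}\rangle\ge\varepsilon/2$, so the new polytope is at distance at least $\varepsilon/2$ from $v_\lambda$. By strong convexity, $\min_P\Psi_\lambda$ increases by at least $\lambda\varepsilon^2/8$.

The polytope only shrinks, and $\Psi_\lambda$ varies by at most $2+2\lambda$ on $Q$. Hence each of the $O(\ln(1/\varepsilon))$ values of $\lambda$ accounts for $O(\varepsilon^{-3})$ constraints. This proves the bound on requests and projections.

**Progress.** If the step returns in line 1, then $\|v_P-y\|^2\le\|v-y\|^2-R^2/64$, because $y\in P$. So $\Pi$ decreases by at least $\alpha E/128$.

Otherwise, strong convexity gives $\Psi_\lambda(y)\ge\Psi_\lambda(v_\lambda)+\frac\lambda2\|y-v_\lambda\|^2$. Write $\hat f=(1-\alpha)f+\alpha v_\lambda$. Convexity of $e$ and $e(y)=0$ yield
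$$e(\hat f)+\tfrac\lambda2\|v_\lambda-v\|^2+\tfrac\lambda2\|v_\lambda-y\|^2\le(1-\alpha)e(f)+\tfrac\lambda2\|v-y\|^2 .$$
Multiply by $\theta=E/\lambda$, add $(1-\theta)e(f)$, and use convexity again. Replacing $v_\lambda$ by $\tilde v$ changes the new potential by at most $\zeta+2E\zeta\le5\zeta$. The returned pair $(f',v')$ therefore satisfies
$$\Pi(f',v')\le\Pi(f,v)-\theta\alpha e(f)-\tfrac E2\|v_\lambda-v\|^2+5\zeta. \tag{1}$$
This settles the case of a full step.

If $\theta<1$, put $\Delta=v_\lambda-v$ and $\Delta'=v_{\lambda/2}-v$. Line 2 did not stop at $\lambda/2$, so $\|\Delta'\|\ge R/2-\zeta\ge3R/8$. Adding the optimality conditions of the two minimizers, and using monotonicity of $\nabla\Phi$, gives $\langle\Delta'-2\Delta,\Delta-\Delta'\rangle\ge0$. It follows that $\|\Delta'\|^2\le3\langle\Delta,\Delta'\rangle$, and so $\|\Delta\|\ge R/8$. Substituting into (1) completes the proof. ∎

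### B.3 Proof of Theorem 2.1

There are $O(K\ln(1/\varepsilon))$ steps. By Lemma 2.3, as long as the estimates are accurate, they make at most $J=\mathrm{poly}(d/\varepsilon)$ requests in total. We abort if this budget is exceeded. Apply Lemma 2.2 with $n=\lceil18J/\eta^2\rceil$, which is permitted for $t\ge(d/\varepsilon)^C$. By Markov's inequality and a union bound, all estimates have error at most $\eta$ with probability at least $5/6$. Assume this event.

We claim that $e(f)\le E$ at the start of every stage. Initially $e(f)\le\|f-y\|\le2$. If the claim holds at the start of a stage, then $\Pi\le3E$ there. Since $\Pi\ge0$ and $5K\zeta\le E$, summing Lemma 2.3 over the stage gives
$$\alpha\sum_{\text{full steps}}e(f)+\frac{\alpha E}{128}\cdot\#\{\text{other steps}\}\le4E .$$
There are at most $512/\alpha$ other steps, and hence at least $88/\alpha$ full steps. By convexity, the average of their inputs has $e\le E/2$. This proves the claim. At the end $e(f)\le\varepsilon$, so $\sigma(y-f)\le2\varepsilon$.

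The vector $f$ is always a convex combination of the initial constant, which has $\mathrm{cal}=0$, and of vectors that passed line 3.

It remains to describe the program. Gradient estimates are linear combinations of $n$ hypotheses. Each $w_{\tilde v}$ is a step function of $\tilde v$ with $O(1/\varepsilon)$ pieces. By Lagrange duality, the projection of a vector $q$ onto $P\cap B(v,R)$ has the form
$$\mathrm{clip}\left(\frac{q+\kappa_0v+\sum_j\kappa_jw_j}{1+\kappa_0}\right),$$
where the $w_j$ define the constraints of $P$ and the $\kappa_j$ are nonnegative scalars. The multipliers exist because $P$ is a polytope and $v_P$ lies strictly inside the ball. Projections onto $P$ have the same form with $\kappa_0=0$.

Thus every iterate is obtained from hypotheses by $\mathrm{poly}(d/\varepsilon)$ pointwise operations. The sample labels affect only the choice of hypotheses and constants. ∎

### B.4 Proof of Theorem 1.1

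Take $f=\sum_j\pi_jv_j$ from Theorem 2.1. On input $x$, let $F$ draw $j$ from $\pi$ and output the midpoint of the interval containing $v_j(x)$.

The functions $(y-f)h$ and $(y-v_j)\mathbf 1\{v_j\in I\}$ have programs of size $\mathrm{poly}(d/\varepsilon)$, independently of $m$ and $t$. By Claim A.2, with $\mathrm{poly}(d/\varepsilon)$ samples and overall probability at least $2/3$,
$$\mathrm{MA}(F)\le2\varepsilon+\varepsilon^2+\varepsilon/2,\qquad \mathrm{Cal}(F)\le\varepsilon+\lceil2/\varepsilon\rceil\varepsilon^2+\varepsilon/2 .$$
Both are at most $5\varepsilon$. The number of rounds is $O(r^{-2/3}\ln(1/\varepsilon))$. Running the algorithm with $\varepsilon/5$ proves the theorem. ∎

### B.5 Proof of Theorem 1.3

Measure the distance between hypotheses by their rate of disagreement on the sample. We construct $2^{-j}$-covers $\mathcal H_j$ of $\mathcal H$, starting with a single hypothesis for $j=0$.

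We use the following consequence of relative uniform convergence (Li et al., 2001). For a family of sets of VC-dimension $O(d)$, a random sample of suitable size $O((d\ln(1/\kappa)+\ln(1/\delta))/\kappa)$ has two properties with probability $1-\delta$. It meets every set of measure above $\kappa$, and every set of measure at most $2\kappa$ contains at most a $4\kappa$ fraction of it.

Apply this to disagreement sets, with $\kappa=2^{-j}$ and $\delta=2^{-j}/6$. We get subsamples $T_j$ of size $O(dj2^j)$, all of which have both properties with probability at least $5/6$.

In round $j$, call ERM on every labeling of $T_j$ that differs from some member of $\mathcal H_{j-1}$ in at most $4\cdot2^{-j}|T_j|$ positions. These labelings include the restriction of every $h\in\mathcal H$. Some answer therefore agrees with $h$ on $T_j$, and is within distance $2^{-j}$ of $h$.

Keep one answer for each pattern on $T_j$. By the Sauer–Shelah lemma, $|\mathcal H_j|\le e^{O(dj)}$. Each member of $\mathcal H_{j-1}$ generates $e^{O(dj^2)}$ labelings, which gives the bound on $t$.

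Stop when $2^{-j}\le\varepsilon/4$, and apply Claim A.3 to the known class $\mathcal H_j$. This needs no oracle. It gives $\mathrm{cal}(f)\le\varepsilon$, and $\sigma(y-f)\le2\varepsilon$ for the whole class. Conclude as in Section B.4. ∎

## C Lower Bound

Theorem 1.2 and Corollary 1.4 follow from the next statement.

**Theorem C.1.** *Let $\varepsilon,m,t,d$ be as in Theorem 1.2, and consider an algorithm with a ranking oracle and fewer rounds than the bound stated there. There are a concept $c$ on $\mathcal X=[20m]$ and a class $\mathcal H$ of size at most $2^d$ such that:*

1. *$\gamma c\in\mathrm{conv}(\mathcal H)$ for some $\gamma\ge5\varepsilon$.*
2. *Given $m$ uniform samples labeled by $c$, the algorithm outputs $f\colon\mathcal X\to[-1,1]$ with $\mathbb E_x[c(x)f(x)]\ge4/5$ with probability less than $2/3$.*

*Proof of Theorem 1.2.* The class has VC-dimension at most $d$. Let $f$ be the pointwise mean of the output predictor. By the first property,
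$$\mathrm{MA}(f)\ge\mathbb E_x[(c-f)\gamma c]\ge5\varepsilon\,(1-\mathbb E_x[cf]).$$
Hence $\mathrm{MA}(f)\le\varepsilon$ requires $\mathbb E_x[cf]\ge4/5$. ∎

*Proof of Corollary 1.4.* If $f\colon\mathcal X\to[-1,1]$ has $\mathrm{MA}(f)\le\gamma/10$, then
$$\gamma\Pr[\mathrm{sign}f\ne y]\le\gamma\,\mathbb E|y-f|\le\mathbb E[(y-f)g]\le\gamma/10 .$$
This gives the upper bounds. For the lower bound, apply Theorem C.1 with $\varepsilon=\gamma/5$. A classifier with error at most $1/10$ has correlation at least $4/5$ with $c$. ∎

### C.1 Larger clouds outrank smaller ones

Let $M=20m$ and $\Omega=\{-1,1\}^M$. For $\psi\in[-1,1]^M$, let $\mathrm{Rad}(\psi)$ be the product distribution on $\Omega$ with mean $\psi$. A *mask* $\mu\in\Omega$ has independent coordinates, each equal to $-1$ with probability $1/8$. We write $\odot$ for the coordinatewise product. For a nonempty $S\subseteq\Omega$, define
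$$Z_S(v)=\sqrt{-\ln\Pr_\mu[v\odot\mu\in S]} .$$
The following lemma uses the entropy argument behind Chang's inequality (Impagliazzo et al., 2014).

**Lemma C.2.** *Let $v$ have any product distribution on $\Omega$, let $\ell\ge1$, and put $\Lambda=48\sqrt\ell$. Each of the events $Z_S(v)>\mathbb EZ_S+\Lambda$ and $Z_S(v)<\mathbb EZ_S-\Lambda$ has probability at most $e^{-\ell}$.*

*Proof.* If $S=\Omega$, then $Z_S=0$. Otherwise $Z=Z_S$ is positive everywhere.

Fix $v$. Let $\nu$ be the law of a mask conditioned on $v\odot\mu\in S$, and put $q_x=\nu(\mu(x)=-1)$. The KL divergence of $\nu$ from the law of a mask equals $Z(v)^2$. The latter law is a product, so this divergence is at least the sum of the divergences of the marginals. By Pinsker's inequality,
$$2\sum_x(q_x-1/8)^2\le Z(v)^2. \tag{2}$$

Let $v^x$ be $v$ with coordinate $x$ flipped. Moving the center from $v$ to $v^x$ multiplies the probability of the outcome $v\odot\mu$ by $7$ if $\mu(x)=-1$, and by $1/7$ otherwise. Thus
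$$\frac{\Pr[v^x\odot\mu\in S]}{\Pr[v\odot\mu\in S]}=7q_x+\frac{1-q_x}7=1+\frac{48}7\Big(q_x-\frac18\Big).$$
This ratio is at least $1/7$, and $|\ln u|\le7|u-1|$ for $u\ge1/7$. Therefore $|Z(v)^2-Z(v^x)^2|\le48|q_x-1/8|$. Dividing by $Z(v)+Z(v^x)\ge Z(v)$ and applying (2) gives
$$\sum_x\big(Z(v)-Z(v^x)\big)^2\le48^2/2\qquad\text{for every }v .$$

We now use Theorem 6.7 of Boucheron et al. (2013). Let $Y$ be a function of independent variables, and let $Y_x$ be its infimum over variable $x$. If always $\sum_x(Y-Y_x)^2\le V$, then $\Pr[Y>\mathbb EY+\Lambda]\le e^{-\Lambda^2/(2V)}$. Apply this to $Y=Z$ and to $Y=-Z$, with $V=48^2/2$. ∎

**Definition C.3.** Let $j\ge0$ be an integer and let $\psi\in[-3/4,3/4]^M$. A *cloud of level $j$ and mean $\psi$* consists of the vectors $v\odot\mu_1,\dots,v\odot\mu_{N_j}$. Here $N_j=\lceil\exp((4j\Lambda)^2)\rceil$, and the center $v\sim\mathrm{Rad}(4\psi/3)$ and the masks are independent.

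Every member of a cloud has law $\mathrm{Rad}(\psi)$. A cloud of level $0$ is a single vector with this law.

**Lemma C.4.** *Fix a total order on $\Omega$. Consider two clouds with the same mean and with levels $j>j'$, coupled arbitrarily. With probability at least $1-4e^{-\ell}$, no member of the smaller cloud is ranked strictly above all members of the larger one.*

*Proof.* A *top segment* is a set consisting of the highest elements of the order. Put $T=(4j-2)\Lambda$. Let $S$ be the smallest nonempty top segment with $\mathbb EZ_S\le T$, where the expectation is over the common law of the centers. It exists because $Z_\Omega=0$. Let $S^-$ be $S$ without its lowest element.

By Lemma C.2, the center of the larger cloud has $Z_S\le T+\Lambda$ except with probability $e^{-\ell}$. Given such a center, the cloud misses $S$ with probability at most
$$\exp\big(-N_je^{-(T+\Lambda)^2}\big)\le\exp\big(-e^{\Lambda^2}\big)\le e^{-\ell}.$$

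If $S^-$ is nonempty, then $\mathbb EZ_{S^-}>T$. The center of the smaller cloud thus has $Z_{S^-}\ge T-\Lambda$ except with probability $e^{-\ell}$. Since $N_{j'}\le2e^{(T-2\Lambda)^2}$, that cloud then meets $S^-$ with probability at most
$$N_{j'}e^{-(T-\Lambda)^2}\le2e^{-\Lambda^2}\le e^{-\ell}.$$

The conclusion holds whenever the larger cloud meets $S$ and the smaller one misses $S^-$. ∎

### C.2 The hard instance

Let $c_1=10^{-7}$, and let $c_2>0$ be a sufficiently small universal constant. Set
$$k=\left\lfloor\min\Big\{\frac{c_1}{\varepsilon^2},\ c_2\sqrt{\frac d{\ln(t/\varepsilon)}}\Big\}\right\rfloor,\quad B=\left\lfloor\Big(\frac{c_1}{k\varepsilon^2}\Big)^{1/3}\right\rfloor,\quad A=\left\lfloor\frac1{20B\varepsilon}\right\rfloor,\quad a=\frac1A .$$
When the constant $C$ of Theorem 1.2 is large, $k$, $B$ and $A$ are positive integers, and
$$20B\varepsilon\le a\le40B\varepsilon,\qquad Bka^2\le1/2000. \tag{3}$$
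In particular, $a\le1/8$.

We have $Bk\ge\frac12c_1^{1/3}(k/\varepsilon)^{2/3}$, which exceeds the bound in Theorem 1.2 for large $C$. We may therefore assume that the algorithm makes exactly $Bk$ rounds of $t$ calls, whatever answers it receives. Put
$$L=Bkt,\qquad \ell=\ln\big(1000L(k+4A)\big)=O(\ln(t/\varepsilon)).$$

Draw $c$ uniformly from $\Omega$. Given $c$, draw $z_1,\dots,z_B$ independently from $\mathrm{Rad}(ac)$. Put $z_0=0$ and $z_{B+1}=ac$. The class $\mathcal H$ has three parts, all generated with fresh randomness.

1. **Links.** For $b\in[B+1]$, let $u_b=(z_b-z_{b-1})/2$, and draw independent uniform offsets $o_b(x)\in\{0,\dots,4A-1\}$. Block $b$ contains the hypotheses $h_{b,0},\dots,h_{b,4A-1}$ defined by
$$h_{b,j}(x)=1\iff\big((o_b(x)+j)\bmod4A\big)<2A(1+u_b(x)).$$
2. **Clouds.** For $b\in[B]$ and $i\in[k]$, block $b$ contains a cloud $\mathcal C_{b,i}$ of level $k-i+1$ and mean $\psi_b=(ac-z_{b-1})/2$. Note that $\|\psi_b\|_\infty\le9/16$.
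3. **Wall.** Let $N$ count the hypotheses above with multiplicity, and put $\kappa=1/(1000LN)$. The wall consists of $\lceil(4ML+7)/\kappa\rceil$ independent uniform vectors.

The threshold $2A(1+u_b(x))$ is an integer between $0$ and $4A$. Hence the links of block $b$ average exactly to $u_b$. Given $c$ and the vectors $z$, each of them has law $\mathrm{Rad}(u_b)$. The average of all links is
$$\frac1{B+1}\sum_{b=1}^{B+1}u_b=\frac a{2(B+1)}\,c .$$
By (3), the coefficient is at least $5\varepsilon$. So every outcome has the first property in Theorem C.1.

Furthermore, $\ln|\mathcal H|=O(k^2\ell+\ln(mt/\varepsilon))$. This is at most $d\ln2$ when $c_2$ is small and $C$ is large.

### C.3 Each round uncovers one cloud

Index the rounds by pairs $(b,i)\in[B]\times[k]$ in lexicographic order. Let $\mathcal H_{b,i}$ consist of the wall, all blocks before $b$, and the clouds $\mathcal C_{b,1},\dots,\mathcal C_{b,i}$. The *restricted run* uses the same sample and coins as the real run, but answers each call in round $(b,i)$ with the highest member of $\mathcal H_{b,i}$.

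**Lemma C.5.** *The two runs coincide with probability at least $0.99$.*

*Proof.* Fix the algorithm's coins and the positions of the sample points. A call is determined by its index, by $c$, and by the earlier answers. Over all possible answers, the orders that the algorithm can submit therefore have at most $L\,2^{M(L+2)}\le2^{4ML}$ nonempty top segments in total.

The wall misses a fixed set of uniform measure at least $\kappa$ with probability at most $e^{-4ML-7}$. So, except with probability $e^{-7}<0.001$, it meets every one of these top segments that has measure at least $\kappa$. Fix such a wall. For each possible call, the vectors ranked strictly above the entire wall then have measure less than $\kappa$.

Consider round $(b,i)$ of the restricted run. Condition also on $c$, on $z_1,\dots,z_{b-1}$, on all blocks before $b$, and on $\mathcal C_{b,1},\dots,\mathcal C_{b,i-1}$. This determines the calls of the round. The vectors $z_b,\dots,z_B$ are still independent with law $\mathrm{Rad}(ac)$, because the clouds of block $b$ were generated from $c$ and $z_{b-1}$ alone.

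Fix one call. The hypotheses outside $\mathcal H_{b,i}$ are of two kinds.

*The rest of block $b$.* The set $\mathcal C_{b,i}$ is a fresh cloud with mean $\psi_b$ and level at least $1$. Each later cloud of the block has the same mean and a lower level. After averaging over $z_b$, each link of the block has law $\mathrm{Rad}(\psi_b)$, so it is a cloud of level $0$. By Lemma C.4, one of these outranks all of $\mathcal C_{b,i}$ with probability at most $4(k+4A)e^{-\ell}$.

*Later blocks.* A hypothesis in a block $b'>b$ has independent coordinates. Its mean is $(ac-\mathbb Ez_{b'-1})/2=0$, so it is uniform on $\Omega$. One of these hypotheses outranks the entire wall with probability at most $N\kappa$.

Summing over all $L$ calls, the probability that some restricted answer is not the highest member of $\mathcal H$ is at most
$$0.001+L\big(4(k+4A)e^{-\ell}+N\kappa\big)=0.006 .$$
Otherwise the two runs coincide, by induction on the rounds. ∎

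### C.4 Proof of Theorem C.1

Let $f$ be the output of the restricted run. This run never uses block $B+1$. Thus $f$ is determined by the labeled sample, the coins, the wall, the masks, the offsets, the cloud centers, and $z_1,\dots,z_B$.

Fix the sample positions and a point $x$ outside the sample. Among the data just listed, only the values at $x$ of $z_1,\dots,z_B$ and of the $Bk$ centers depend on $c(x)$. The remaining data are independent of these values and $c(x)$ jointly. Let $P_+$ and $P_-$ be the laws of these values given $c(x)=1$ and $c(x)=-1$.

The KL divergence between sign variables with means $s$ and $s'$ is at most their $\chi^2$ divergence, which is $(s-s')^2/(1-s'^2)$. For $z_b(x)$, the two means are $\pm a$. For a center in block $b$, given $z_{b-1}(x)$, they differ by $4a/3$ and have absolute value at most $3/4$. In both cases the divergence is at most $5a^2$. The chain rule gives
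$$\mathrm{KL}(P_+\|P_-)\le5B(k+1)a^2\le10Bka^2 .$$
By Pinsker's inequality and (3),
$$\mathbb E[c(x)f(x)]\le\mathrm{TV}(P_+,P_-)\le\sqrt{5Bka^2}\le1/20 .$$

The sample covers at most a $1/20$ fraction of $\mathcal X$. The correlation $\mathbb E_x[cf]$ therefore has expectation at most $1/10$. It is always at least $-1$, so Markov's inequality gives
$$\Pr\big[\mathbb E_x[cf]\ge4/5\big]\le\frac{1.1}{1.8}<0.62 .$$
By Lemma C.5, the corresponding probability in the real run is less than $0.63$. This is an average over the choice of $(c,\mathcal H)$, so some fixed choice has the second property in Theorem C.1. The first property and the size bound hold for every choice. ∎
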